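# Minimax Regret Bounds for Undiscounted Continuous Reinforcement Learning with Smooth Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study undiscounted reinforcement learning on $[0,1]^d$ when the transition densities are $\beta$-smooth in the next state. Lakshmanan, Ortner and Ryabko (2015) gave regret bounds that improve with $\beta$. We ask whether $\beta$ also affects the optimal regret. The answer depends on the metric in which the transition law is $\alpha$-Hölder in the current state. For the metric given by $\gamma$-smooth test functions, we determine the minimax regret $T^{1-1/\omega+o(1)}$ for all $d,\alpha,\beta,\gamma$. Under total variation ($\gamma=0$), $\omega$ does not depend on $\beta$. Under the Wasserstein distance ($\gamma=1$) with $\alpha<1$ it does: for example, $\omega=4+\frac{1}{\beta(\beta+1)}$ when $d=1$ and $\alpha=\frac12$. The upper bound uses a different state discretization for each kernel bandwidth and needs no mixing assumption. The results extend to continuous action spaces.

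## 1. Introduction

Reinforcement learning (RL) in a continuous state space requires some regularity, and a transition density $p(y|s,a)$ can be regular in two ways. Regularity in the current state $s$ lets the learner pool data from nearby states. Regularity in the next state $y$ makes each single distribution easier to estimate. Only the first has a counterpart in bandit problems, where $\alpha$-Hölder rewards on $d$-dimensional contexts lead to regret of order $T^{\frac{d+\alpha}{d+2\alpha}}$ (Rigollet and Zeevi, 2010).

Most work concerns the first kind of regularity. For undiscounted RL with transitions that are Hölder in total variation, Ortner and Ryabko (2012) proved regret $\tilde O(T^{\frac{2d+\alpha}{2d+2\alpha}})$, and Qian et al. (2019) gave an efficient algorithm. Kar and Singh (2025) obtained bounds that adapt to a zooming dimension, assuming also uniform ergodicity and densities with bounded derivatives. In episodic RL, total variation is often replaced by the weaker Wasserstein distance (Domingues et al., 2021; Sinclair et al., 2023). The value function can then lose regularity at every step, and the regret can be exponential in the horizon (Maran et al., 2024). Harder and Peitz (2024) study this loss in discounted problems. Hu and Simchi-Levi (2026) determined the episodic minimax regret for densities that are Sobolev-smooth in the current state and action.

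Our starting point is the work of Lakshmanan et al. (2015), who used the second kind of regularity. Estimating $\beta$-smooth densities with kernels, they obtained regret $\tilde O(T^{\frac{\beta+\alpha\beta+2\alpha}{\beta+2\alpha\beta+2\alpha}})$ for $d=1$. However, acting well requires only the expectation of the bias function under each transition density. This raises the question: *does next-state smoothness ever enter the minimax exponent, and if so, how?* We know of no earlier lower bound in which it does.

We answer this for the metrics defined by test functions of smoothness $\gamma\ge0$, which include total variation and the Wasserstein distance. With $A$ actions, the minimax regret is $A^{1/\omega}T^{1-1/\omega+o(1)}$, where

$$\omega:=2+\frac d\alpha+\left(\frac{d(\gamma-\alpha)}{\alpha\beta}-\frac{2\alpha}{\beta+\gamma}\right)_+ .\tag{1}$$

For $\gamma\le\alpha$ this is the bandit rate, whatever $\beta>0$ is. Our main interest is the case $\gamma>\alpha$. There, bounded densities alone permit no bound $O(T^{1-c})$ with $c>0$, while any $\beta>0$ does. If $d(\gamma-\alpha)\ge2\alpha^2$, every increase in $\beta$ strictly improves the exponent.

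## 2. Setting

Consider a Markov decision process (MDP) with state space $\mathcal S=[0,1]^d$ and $A\ge2$ actions. Given the past, choosing action $a_t$ in state $s_t$ yields a reward $r_t\in[0,1]$ with mean $r(s_t,a_t)$ and a next state with density $p(\cdot|s_t,a_t)$. We write $Pf(s,a):=\int f(y)p(y|s,a)\,dy$. Distances are taken in the maximum norm.

For $\nu>0$ let $k=\lceil\nu\rceil-1$. The norm $\|f\|_{C^\nu}$ is the least $B$ such that all partial derivatives of $f$ of order $0,\dots,k$ are bounded by $B$, and those of order $k$ are $(\nu-k)$-Hölder with constant $B$. For measurable $f$ we set $\|f\|_{C^0}:=\|f\|_\infty$. Fix $\alpha\in(0,1]$, $\beta>0$, $\gamma\ge0$ and $L,H\ge1$.

**Assumption 1.** *For all $s,s',a$, $\ |r(s,a)-r(s',a)|\le L|s-s'|^\alpha$.*

**Assumption 2.** *For all $s,s',a$ and all $f$ with $\|f\|_{C^\gamma}<\infty$,*
$$|Pf(s,a)-Pf(s',a)|\le L\|f\|_{C^\gamma}|s-s'|^\alpha .$$

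**Assumption 3.** *For all $s,a$, $\ \|p(\cdot|s,a)\|_{C^\beta}\le L$.*

For $\gamma=0$ these are, up to the value of $L$, the assumptions of Lakshmanan et al. (2015), except that we do not tie $\beta$ to $\alpha$. For $\gamma=1$, Assumption 2 is Hölder continuity in the Wasserstein distance. It holds whenever $s_{t+1}=\Phi(s_t,a_t,\xi_t)$ with i.i.d. noise $\xi_t$ and a map $\Phi$ that is $\alpha$-Hölder in the state with constant $L$.

We state the usual bound on the bias span through the optimality equation.

**Assumption 4.** *There are $\rho^*\in\mathbb R$ and a measurable bias function $\lambda:\mathcal S\to[0,H]$ such that for all $s$*
$$\rho^*+\lambda(s)=\max_a\{r(s,a)+P\lambda(s,a)\}.\tag{2}$$

Summing (2) along trajectories shows that $\rho^*$ is the optimal average reward. The *regret* is $\Delta_T:=T\rho^*-\sum_{t=1}^Tr_t$. We call $M=(r,p,\rho^*,\lambda)$ an *admissible model* if it satisfies Assumptions 1–4.

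If $\gamma<\alpha$, Assumption 2 implies the same assumption with $\gamma=\alpha$, and both give the same $\omega$. Except in the lower bound, we therefore replace $\gamma$ by $\max\{\gamma,\alpha\}$. Put

$$q:=\frac{\beta+\gamma}{\alpha}>1,\qquad u:=\frac{\alpha\beta}{\beta+\gamma-\alpha}\le\alpha .$$

A direct calculation gives

$$qu=\beta+u,\qquad \omega=\max\Big\{2+\frac d\alpha,\ \frac du+\frac{2\beta}{\beta+u}\Big\}.\tag{3}$$

The letters $C,c$ denote positive constants that depend only on $d,\alpha,\beta,\gamma,L$ and may change from line to line.

## 3. Algorithm

Like UCRL2 (Jaksch et al., 2010), the algorithm proceeds in episodes and follows the optimal policy of an optimistic plausible model. A model is tested only through its predictions for its own bias function, an idea from RL with function approximation (Jin et al., 2021; He et al., 2024).

The test is done one scale at a time. Section 3.1 defines linear operators $D_j$ that extract the part of a function at scale $2^{-j}$. For large $j$, the function $PD_j\lambda$ may vary quickly with the current state, so it needs a fine partition. But $D_j\lambda$ is then small, so few samples per cell suffice. Related decompositions appear in multilevel Monte Carlo (Giles, 2008) and in conditional distribution estimation (Tang and Yang, 2025).

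Given $T\ge A$ and $\delta\in(0,1)$, let $\iota:=\log(eT/\delta)$ and

$$\epsilon:=\Big(\frac AT\Big)^{1/\omega},\qquad J:=\Big\lfloor\frac{\log_2(1/\epsilon)}{\beta+u}\Big\rfloor,\qquad n_j:=\Big\lceil\big(2^{j(\gamma-u)}/\epsilon\big)^{1/\alpha}\Big\rceil .$$

For $0\le j\le J$, partition $\mathcal S$ into cubes of side $1/n_j$. A *cell* of level $j$ is a set $Q\times\{a\}$, where $Q$ is one of these cubes. Let $\mathcal I_j$ be the set of these cells and $S_j:=An_j^d$ their number. Let $N_t(I)$ count the steps $\tau<t$ with $(s_\tau,a_\tau)\in I$.

For a function $f$, the observations and the predictions of a model $M$ at level $j$ are

$$Y_{j,t}^f:=D_jf(s_{t+1})+\mathbb 1_{j=0}\,r_t,\qquad F_j^{M,f}:=PD_jf+\mathbb 1_{j=0}\,r .$$

In episode $k$, which starts at step $t_k$, the estimate and confidence radius for $I\in\mathcal I_j$ are

$$\hat F_{j,k}^f(I):=\frac{1}{1+N_{t_k}(I)}\sum_{\tau<t_k:\,(s_\tau,a_\tau)\in I}Y^f_{j,\tau},$$

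$$\mathrm{conf}_{j,k}(I):=2\Lambda\epsilon+C_1B_j\sqrt{\frac{\iota}{1+N_{t_k}(I)}} .$$

Here $\Lambda:=C_0H(1+J)^b$ and $B_j:=\Lambda2^{-ju}$. The constants $b$, $C_0$ and $C_1$ are fixed in Theorem 1, Lemma 2 and Section 5.2.3, respectively.

**Algorithm 1** (Multiscale UCCRL)

1. **Input:** $T,\delta,H$ and $\alpha,\beta,\gamma,L$.
2. Divide the $T$ steps into episodes of length $\ell:=\lceil1/\epsilon\rceil$. The last may be shorter. In each episode $k$, do the following.
3. Let $\mathcal M_k$ be the set of admissible models $\tilde M=(\tilde r,\tilde p,\tilde\rho,\tilde\lambda)$ such that, for all $j\le J$, $I\in\mathcal I_j$ and $(s,a)\in I$,
$$\big|F_j^{\tilde M,\tilde\lambda}(s,a)-\hat F_{j,k}^{\tilde\lambda}(I)\big|\le\mathrm{conf}_{j,k}(I).\tag{4}$$
4. Choose $\tilde M_k\in\mathcal M_k$ whose average reward $\tilde\rho_k$ is within $\epsilon$ of the supremum over $\mathcal M_k$. If $\mathcal M_k$ is empty, use a fixed admissible model.
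5. Throughout the episode, play the first action maximizing $\tilde r_k(s_t,a)+\tilde P_k\tilde\lambda_k(s_t,a)$.

The choice in line 4 can be made measurable by searching a countable family that is dense for the supremum norm of $(\tilde\rho,\tilde\lambda,F_0^{\tilde M,\tilde\lambda},\dots,F_J^{\tilde M,\tilde\lambda})$. These functions are continuous, and the true model will satisfy (4) with slack, so the analysis is unaffected.

### 3.1. Kernel Smoothing

Integrating $f$ against a kernel density estimate amounts to averaging a smoothed version of $f$ over the sample. We define this smoothing directly, with bandwidth $2^{-j}$ and order $\kappa:=\lceil\beta\rceil-1$, in a form that has no boundary bias.

Take a smooth $\vartheta\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Set

$$U_jf(x):=\sum_{v\in\{0,\dots,2^j\}^d}f(2^{-j}v)\,\vartheta(2^jx-v).$$

For multi-indices $i$ of order $|i|\le\kappa$, take smooth functions $\psi_i$ supported in $(0,1)^d$ with $\int\psi_i(z)z^{i'}dz=\mathbb 1_{i=i'}$ for all $|i'|\le\kappa$. Polynomial multiples of a nonnegative bump function will do, because the weighted Gram matrix of the monomials is invertible. Define

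$$K_jf(x):=U_jf(x)+\sum_{v\in\{0,\dots,2^j-1\}^d}\ \sum_{|i|\le\kappa}\psi_i(2^jx-v)\int_{\mathcal S}(f-U_jf)\big(2^{-j}(v+z)\big)\,z^i\,dz .\tag{5}$$

Finally, let $D_0:=K_0$ and $D_j:=K_j-K_{j-1}$ for $j\ge1$. The range of $D_j$ has dimension at most $C2^{jd}$.

## 4. Results

For $\gamma>\alpha$, Assumption 2 allows each application of $P$ to lose smoothness. Assumption 3 stops this loss at the exponent $u$, the fixed point of $\nu\mapsto(\beta+\nu)/q$. Write $w_j(f):=\sup\{|f(x)-f(y)|:|x-y|\le2^{-j}\}$.

**Theorem 1.** *There is $b\ge0$, depending only on $d,\alpha,\beta,\gamma,L$, such that the bias function of every admissible model satisfies*
$$w_j(\lambda)\le CH(1+j)^b\,2^{-ju}\qquad\text{for all }j\ge0 .$$

The examples in Section 5.3 show that $u$ cannot be increased. Theorem 1 leads to the following regret bound.

**Theorem 2.** *For every admissible model, every initial state and every $T\ge A$, with probability at least $1-\delta$ the regret of Algorithm 1 satisfies*
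$$\Delta_T\le C\,H\,A^{1/\omega}\,T^{1-1/\omega}\log^{b+5/2}(eT/\delta).$$

Taking $\delta=1/T$ bounds the expected regret. The exponents of both $T$ and $A$ are optimal.

**Theorem 3.** *Let $L\ge2$ and $T\ge CA$. For every algorithm and initial state there is an admissible model with*
$$\mathbb E[\Delta_T]\ge e^{-C(\log\log T)^2}A^{1/\omega}\,T^{1-1/\omega}.$$
*If $\omega=2+d/\alpha$, the first factor can be replaced by a positive constant. The bound holds even if the rewards are deterministic and known, and all transition densities take values in $[\frac12,\frac32]$.*

**Remark 1.** Let $\gamma>\alpha$. If $d(\gamma-\alpha)\ge2\alpha^2$, then $\omega$ is strictly decreasing in $\beta$ on $(0,\infty)$. Otherwise it decreases until
$$\beta=\frac{d\gamma(\gamma-\alpha)}{2\alpha^2-d(\gamma-\alpha)}$$
and equals $2+d/\alpha$ from there on. In both cases $\omega\to\infty$ as $\beta\to0$. Hence Assumptions 1, 2 and 4 alone permit no bound $O(T^{1-c})$, even for densities in $[\frac12,\frac32]$.

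**Remark 2.** For smooth densities, weak distances control total variation (Chae and Walker, 2020). Here, Lemma 1 below shows that the transitions are Hölder in total variation with exponent $\alpha'=\alpha\beta/(\beta+\gamma)$. This reduction is lossy, and so is treating the action values as arbitrary $u$-Hölder functions: for $\gamma>\alpha$ we have $\omega<2+d/u<2+d/\alpha'$. For $d=\beta=\gamma=1$ and $\alpha=\frac12$, the exponents are as follows.

| Rate | Exponent of $T$ |
|---|---|
| Formula of Lakshmanan et al. (2015), with $\alpha'$ in place of $\alpha$ | $7/8$ |
| Best possible after the reduction to total variation | $5/6$ |
| Bandit rate for $u$-Hölder functions | $4/5$ |
| Minimax rate (Theorems 2 and 3) | $7/9$ |

**Remark 3.** For $\gamma=0$, Theorem 2 attains for every $\beta>0$ the rate that the one-dimensional bound of Lakshmanan et al. (2015) approaches as $\beta\to\infty$. Their Theorem 4 states the exponent $\frac{1+d\alpha+\alpha}{1+d\alpha+2\alpha}$ in dimension $d$. With its smoothness assumptions read as referring to the next state, this conflicts with Theorem 3 when $\alpha<1-1/d$. That bound appears to count $n$ cells where the partition has $n^d$.

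### 4.1. Continuous Action Space

**Theorem 4.** *Let the action space be $[0,1]^{d'}$ with $d'\ge1$, and let Assumptions 1 and 2 hold jointly in $(s,a)$. Then Theorems 2 and 3 hold with $A$ replaced by $1$, with $d$ replaced by $d+d'$ in (1), and with constants that also depend on $d'$.*

In particular, Wasserstein-Lipschitz MDPs ($\alpha=\gamma=1$) with any $\beta>0$ have regret $\tilde O(HT^{1-1/(d+d'+2)})$. The Lipschitz constant affects only the constant factor and the power of the logarithm. Under stronger assumptions, but with an efficient algorithm, Kar and Singh (2025) obtain $2d+d_z+3$ in place of $d+d'+2$, where $d_z\le d+d'$ is their zooming dimension.

## 5. Proofs

We use the following elementary fact. If $x\ge1$ and $\|\partial^if\|_\infty\le Bx^{|i|}$ for all $|i|\le\lceil\nu\rceil$, then

$$\|f\|_{C^\nu}\le2dBx^\nu.\tag{6}$$

Indeed, a derivative of order $k=\lceil\nu\rceil-1$ changes between $y$ and $y'$ by at most $Bx^k\min\{2,dx|y-y'|\}$.

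### 5.1. Proof of Theorem 1

**Lemma 1.** *Let $f$ be bounded and measurable, and write $w_j=w_j(f)$. Then*

(a) $\|f-K_jf\|_\infty\le Cw_j$;

(b) $\|K_jf\|_{C^\gamma}\le C\big(\|f\|_\infty+\max_{l\le j}2^{l\gamma}w_l\big)$;

(c) $\big|\int(f-K_jf)g\big|\le C2^{-j\beta}w_j\|g\|_{C^\beta}$ *for every $g$.*

*Proof.* The value $U_jf(x)$ is an average of values of $f$ within distance $2^{-j}$ of $x$. So $\|f-U_jf\|_\infty\le w_j$, and each integral in (5) is at most $w_j$ in absolute value. This gives (a).

The derivatives of a partition of unity sum to zero. Hence for $|i|\ge1$,
$$\partial^iU_jf(x)=2^{j|i|}\sum_v\big(f(2^{-j}v)-f(x)\big)(\partial^i\vartheta)(2^jx-v).$$
Together with (5), this yields $\|\partial^iK_jf\|_\infty\le C2^{j|i|}w_j$ for $1\le|i|\le\lceil\gamma\rceil$. Also $\|K_jf\|_\infty\le C\|f\|_\infty$ by (a). For $\gamma>1$, part (b) follows by applying (6) with $\nu=\gamma-1$ to the first derivatives.

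For $\gamma\le1$ we distinguish two cases. If $|x-y|\le2^{-j}$, then
$$|K_jf(x)-K_jf(y)|\le C2^jw_j|x-y|\le C2^{j\gamma}w_j|x-y|^\gamma .$$
If $2^{-l-1}<|x-y|\le2^{-l}$ with $l<j$, then by (a) the difference is at most $w_l+Cw_j\le C2^{l\gamma}w_l|x-y|^\gamma$. This proves (b).

By (5), on each dyadic cube of side $2^{-j}$ the function $f-K_jf$ is orthogonal to all polynomials of degree at most $\kappa$. On such a cube, $g$ is within $C2^{-j\beta}\|g\|_{C^\beta}$ of its Taylor polynomial. With (a), this gives (c). □

*Proof of Theorem 1.* Write $w_j=w_j(\lambda)$ and $Z_j:=\max\{H,\max_{l\le j}2^{lu}w_l\}$. Since $\gamma\ge u$, Lemma 1(b) gives $\|K_j\lambda\|_{C^\gamma}\le CZ_j2^{j(\gamma-u)}$. By (2),
$$|\lambda(s)-\lambda(s')|\le\max_a\big\{|r(s,a)-r(s',a)|+|P\lambda(s,a)-P\lambda(s',a)|\big\}.$$
We apply Assumption 1 to $r$, Assumption 2 to $K_j\lambda$, and Assumption 3 with Lemma 1(c) to $\lambda-K_j\lambda$. For all integers $l,j\ge0$ this gives
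$$w_l\le CZ_j\big(2^{-l\alpha+j(\gamma-u)}+2^{-j(\beta+u)}\big).$$

Choose $j=\lfloor l/q\rfloor$. By (3), $\alpha-(\gamma-u)/q=(\beta+u)/q=u$, so both terms in the bracket are at most $C2^{-lu}$. As $Z_j$ is nondecreasing, there is a constant $C_*\ge1$ with
$$Z_l\le C_*Z_{\lfloor l/q\rfloor}\qquad\text{for all }l .$$
Starting from $l\ge1$, at most $1+\log_ql$ iterations lead to $Z_0=H$. Thus $Z_l\le C_*Hl^b$ with $b:=\log_qC_*$. □

### 5.2. Proof of Theorem 2

The main difficulty is that $\tilde\lambda_k$ depends on the data. Confidence intervals valid for all bias functions in every cell would be wider by a factor of about $2^{jd/2}$. We keep the narrow intervals and bound the total amount by which they can be exceeded.

#### 5.2.1. Two Lemmas

**Lemma 2.** *For $0\le j\le J$,*
$$n_j\ge\max\{2^j,1/\epsilon\},\qquad 4^{-ju}S_j\le CT\epsilon^2,\qquad S_j\le CT.\tag{7}$$
*Moreover, $C_0$ can be chosen so that the following holds whenever $M$ is admissible and $f$ is the bias function of a possibly different admissible model:*

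(a) *$D_jf$, $Y^f_{j,t}$ and $F_j^{M,f}$ are bounded in absolute value by $B_j$;*

(b) *$F_j^{M,f}$ varies by at most $\Lambda\epsilon$ on each cell of level $j$;*

(c) $\big\|r+Pf-\sum_{j\le J}F_j^{M,f}\big\|_\infty\le\Lambda\epsilon$.

*Proof.* We have $n_j\ge1/\epsilon$ because $\alpha\le1$. Since $1/\epsilon\ge2^{j(\beta+u)}$, also $n_j\ge2^{jq}\ge2^j$. With $x=2^j$,
$$4^{-ju}n_j^d\le2^dx^{-2u}\big(x^{\gamma-u}/\epsilon\big)^{d/\alpha}.$$
The right side is monotone in $x$, so on $1\le x\le\epsilon^{-1/(\beta+u)}$ it is largest at an endpoint. The two endpoint values are $2^d\epsilon^{-d/\alpha}$ and $2^d\epsilon^{2u/(\beta+u)-d/u}$. By (3), their maximum is $2^d\epsilon^{2-\omega}=2^dT\epsilon^2/A$. This proves the second claim in (7). The third follows from $2^{ju}\le1/\epsilon$.

Theorem 1 and Lemma 1(a),(b) give
$$\|D_jf\|_\infty\le CH(1+J)^b2^{-ju},\qquad\|D_jf\|_{C^\gamma}\le CH(1+J)^b2^{j(\gamma-u)}.$$
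The first bound implies (a). The second implies (b), by Assumptions 1 and 2 and because $2^{j(\gamma-u)}n_j^{-\alpha}\le\epsilon$. The function in (c) is $P(f-K_Jf)$. By Lemma 1(c) it is bounded by $CH(1+J)^b2^{-J(\beta+u)}$, and $2^{-J(\beta+u)}\le C\epsilon$. □

The next lemma is the method of mixtures (see Abbasi-Yadkori et al., 2011) with a sparse mixing distribution.

**Lemma 3.** *Let $(\mathcal F_t)$ be a filtration. Let $I_t$ be $\mathcal F_t$-measurable with values in a set of size $S$. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[e^{\theta\xi_t}|\mathcal F_t]\le e^{\theta^2/2}$ for all real $\theta$. Put $N_t(I):=\#\{\tau<t:I_\tau=I\}$ and*
$$X_t(I):=\frac{\big|\sum_{\tau<t:\,I_\tau=I}\xi_\tau\big|}{\sqrt{1+N_t(I)}} .$$
*Then with probability at least $1-\delta$, for all $t\le T$,*
$$\sum_I\Big(X_t(I)-\sqrt{2\log(ST)}\Big)_+^2\le2\log(e/\delta).$$

*Proof.* For a fixed vector $(\theta_I)$, the process $\exp\sum_{\tau<t}(\theta_{I_\tau}\xi_\tau-\theta_{I_\tau}^2/2)$ is a supermartingale starting at $1$. Integrate it over independent $\theta_I$, each equal to $0$ with probability $S/(S+1)$ and standard Gaussian otherwise. The resulting supermartingale is
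$$\Big(\frac S{S+1}\Big)^S\prod_I\Big(1+\frac{e^{X_t(I)^2/2}}{S\sqrt{1+N_t(I)}}\Big)\ \ge\ \frac1e\exp\sum_I\Big(\frac{X_t(I)^2}2-\log(ST)\Big)_+ .$$
By Ville's maximal inequality it stays below $1/\delta$ with probability at least $1-\delta$. The claim follows since $(x-y)_+^2\le(x^2-y^2)_+$ for $x,y\ge0$. □

#### 5.2.2. Splitting into Episodes

Let $M$ be the true model, and let $\mathcal F_t$ be generated by the history up to and including $(s_t,a_t)$. In sums over $t$, the index $k$ denotes the episode containing $t$. Put
$$e_k:=\tilde r_k+\tilde P_k\tilde\lambda_k-r-P\tilde\lambda_k .$$
The optimality equation of $\tilde M_k$ gives
$$\tilde\rho_k-r_t=e_k(s_t,a_t)+\big[(r+P\tilde\lambda_k)(s_t,a_t)-r_t-\tilde\lambda_k(s_{t+1})\big]+\big[\tilde\lambda_k(s_{t+1})-\tilde\lambda_k(s_t)\big].$$
Here $|e_k|\le2H$. The first bracket is a martingale difference bounded by $2H$, and the second sums to at most $H$ in each episode. There are at most $T\epsilon+1$ episodes, and $T\epsilon\ge\sqrt T$.

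Let $\mathcal T$ be the set of steps that are not first in their episode. For $t\in\mathcal T$, put $\bar e_t:=\mathbb E\big[|e_k(s_t,a_t)|\,\big|\,\mathcal F_{t-1}\big]$. Two applications of the Azuma–Hoeffding inequality show that, with probability at least $1-\delta/4$,

$$\sum_{t=1}^T(\tilde\rho_k-r_t)\le\sum_{t\in\mathcal T}\bar e_t+CH\sqrt\iota\,T\epsilon .\tag{8}$$

#### 5.2.3. Failing Confidence Intervals

Let $\delta':=\delta/(4(J+1))$. By (7), we can fix $C_1$ so that for all $j\le J$
$$C_1\sqrt\iota\ge3+\sqrt{2\log(S_jT)}+\sqrt{2\log(e/\delta')}.$$

Fix a level $j$ and the bias function $f$ of an admissible model. By Lemma 2(a) and Hoeffding's lemma, Lemma 3 applies to $\xi_t=(Y_{j,t}^f-F_j^{M,f}(s_t,a_t))/B_j$. Denote the resulting variables by $X^f_t(I)$. By Lemma 2(a),(b), for $(s,a)\in I\in\mathcal I_j$,

$$\big|\hat F_{j,k}^f(I)-F_j^{M,f}(s,a)\big|\le\Lambda\epsilon+B_j\frac{X^f_{t_k}(I)+1}{\sqrt{1+N_{t_k}(I)}} .\tag{9}$$

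**The true bias function.** Apply Lemma 3 to $f=\lambda$ at each level, with error probability $\delta'$. By (9), with probability at least $1-\delta/4$ the true model satisfies (4) with slack $\Lambda\epsilon$ in all episodes. In that case

$$M\in\mathcal M_k\quad\text{and}\quad\tilde\rho_k\ge\rho^*-\epsilon\qquad\text{for all }k.\tag{10}$$

**The chosen bias functions.** For $I\in\mathcal I_j$ define the excess error
$$E_{j,k}(I):=\sup_{(s,a)\in I}\Big(\big|\hat F_{j,k}^{\tilde\lambda_k}(I)-F_j^{M,\tilde\lambda_k}(s,a)\big|-\mathrm{conf}_{j,k}(I)\Big)_+ .$$
As $f$ ranges over all admissible bias functions, $D_jf$ stays in a ball of radius $B_j$ in a space of dimension at most $C2^{jd}$. This family therefore contains a $B_j/T$-net for the supremum norm of size at most $(3T)^{C2^{jd}}$. Passing to the nearest net point changes each $\xi_t$ by at most $2/T$, and hence each $X_t^f(I)$ by at most $2$.

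Apply Lemma 3 to every net point, with error probability $\delta'$ divided by the size of the net. By (9) and the choice of $C_1$, with probability at least $1-\delta/4$,

$$\sum_{I\in\mathcal I_j}\big(1+N_{t_k}(I)\big)E_{j,k}(I)^2\le CB_j^2\,2^{jd}\iota\qquad\text{for all }j,k.\tag{11}$$

**Visit counts.** Let $\mu_1(I):=0$ and $\mu_t(I):=\Pr\{(s_t,a_t)\in I\mid\mathcal F_{t-1}\}$ for $t\ge2$. Put $W_t(I):=\sum_{\tau\le t}\mu_\tau(I)$. The densities are bounded by $L$, so

$$\mu_t(I)\le Ln_j^{-d}\qquad\text{for }I\in\mathcal I_j .\tag{12}$$

Since $1-(1-e^{-1})\mu\le e^{-\mu/2}$, the process $\exp(W_t(I)/2-N_{t+1}(I))$ is a supermartingale starting at or below $1$. By Ville's inequality and a union bound, with probability at least $1-\delta/4$,
$$W_t(I)\le2N_{t+1}(I)+2\log(S_j/\delta')$$
for all $t$, all $j$ and all $I\in\mathcal I_j$. By (7) and (12), $W_t(I)$ grows by at most $\ell Ln_j^{-d}\le2L$ during one episode. Hence, for all cells $I$ and all steps $t$ of episode $k$,

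$$1+W_t(I)\le C\iota\big(1+N_{t_k}(I)\big).\tag{13}$$

#### 5.2.4. Regret in Episodes with $M\in\mathcal M_k$

Assume (8), (10), (11) and (13), which hold together with probability at least $1-\delta$. Apply Lemma 2(c) with $f=\tilde\lambda_k$ to both $\tilde M_k$ and $M$. Then compare both predictions with $\hat F^{\tilde\lambda_k}_{j,k}$, using (4) and the definition of $E_{j,k}$. For $t\in\mathcal T$, the quantities chosen at the start of episode $k$ are $\mathcal F_{t-1}$-measurable, so

$$\bar e_t\le2\Lambda\epsilon+\sum_{j\le J}\sum_{I\in\mathcal I_j}\mu_t(I)\big(2\,\mathrm{conf}_{j,k}(I)+E_{j,k}(I)\big).\tag{14}$$

Fix $j$. Comparison with an integral and the Cauchy–Schwarz inequality give
$$\sum_{t,I}\frac{\mu_t(I)}{\sqrt{1+W_t(I)}}\le2\sum_I\sqrt{W_T(I)}\le2\sqrt{S_jT}.$$
By (13), it follows that

$$\sum_{t,I}\mu_t(I)\,\mathrm{conf}_{j,k}(I)\le2\Lambda T\epsilon+C\iota B_j\sqrt{S_jT}.\tag{15}$$

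For the excess errors we use the coverability argument of Xie et al. (2023). Bounded densities are also exploited by Hu and Simchi-Levi (2026). By (12),

$$\sum_{t,I}\frac{\mu_t(I)^2}{1+W_t(I)}\le Ln_j^{-d}\sum_I\log\big(1+W_T(I)\big)\le LA\iota .\tag{16}$$

The Cauchy–Schwarz inequality, together with (11), (13) and (16), now yields

$$\sum_{t,I}\mu_t(I)E_{j,k}(I)\le\Big(LA\iota\sum_{t,I}\big(1+W_t(I)\big)E_{j,k}(I)^2\Big)^{1/2}\le C\iota^{3/2}B_j\sqrt{A2^{jd}T}.\tag{17}$$

#### 5.2.5. Total Regret

By (7), $A2^{jd}\le S_j$ and $B_j\sqrt{S_jT}\le C\Lambda T\epsilon$. So (15) and (17) are both at most $C\iota^{3/2}\Lambda T\epsilon$. Combining (8), (10) and (14), and using $J+1\le C\iota$, we obtain
$$\Delta_T\le C(J+1)\iota^{3/2}\Lambda T\epsilon\le CH\iota^{b+5/2}A^{1/\omega}T^{1-1/\omega}.\qquad\square$$

### 5.3. Proof of Theorem 3

We build a chain of regions that realizes the recursion in the proof of Theorem 1. Each link turns an oscillation of the bias at frequency $x$ into one at frequency $x^q$, and multiplies its amplitude by about $x^{-\beta}$. The unknown optimal actions enter only at the last link.

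#### 5.3.1. The Hard MDPs

The construction has integer parameters $m\ge0$ and $n\ge1$, real parameters $x_0,\dots,x_m\ge1$, and an amplitude $\theta>0$. They will be chosen so that

$$x_{i+1}^\alpha=x_i^{\beta+\gamma}\ \ (i<m),\qquad\theta\le x_m^{-\beta},\qquad\theta n^\alpha\le2x_m^\gamma,\qquad\theta^2T\le An^d .\tag{18}$$

Fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $|\varphi|\le1$ and orthogonal to all polynomials of degree at most $\lceil\gamma\rceil$. A scaled high derivative of a bump function has these properties.

Divide $[0,\frac12]$ into $m+1$ equal intervals, numbered $0,\dots,m$. Divide interval $i$ into $\lceil x_i\rceil$ equal pieces and put a horizontally rescaled copy of $\varphi$ on each piece. Let $\phi_i(y)$ be the resulting function of the first coordinate $y_1$, extended by zero. The $\phi_i$ have disjoint supports and mean zero, and
$$\int\phi_i^2=v:=\frac{\int\varphi^2}{2(m+1)}.$$
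By (6), and by Taylor expansion of $f$ in $y_1$ on each piece,

$$\|\phi_i\|_{C^\nu}\le C\big((m+1)x_i\big)^\nu\ \ (\nu\in\{\alpha,\beta\}),\qquad\Big|\int f\phi_i\Big|\le Cx_i^{-\gamma}\|f\|_{C^\gamma}.\tag{19}$$

Next, divide $[\frac12,1]^d$ into $n^d$ equal cubes $Q$. Let $\chi(s):=4n\operatorname{dist}(s,\partial Q)$ on each $Q$, and $\chi:=0$ elsewhere. Then $0\le\chi\le1$ and $\int\chi=2^{-d}/(d+1)$. Let $\sigma$ assign an action $\sigma_Q$ to each cube. Put $g_\sigma(s,a):=\chi(s)\mathbb 1_{a=\sigma_Q}$ for $s\in Q$, and $g_\sigma:=0$ elsewhere. This function is $4n$-Lipschitz in $s$.

With $\zeta:=c(m+1)^{-\beta-2}\le\frac18$, define deterministic rewards and transition densities by

$$r(s,a):=\tfrac12+\zeta\phi_0(s),$$

$$p_\sigma(y|s,a):=1+\zeta\sum_{i<m}x_i^{-\beta}\phi_{i+1}(s)\phi_i(y)+\zeta\theta\,g_\sigma(s,a)\phi_m(y).$$

By (18) and (19), $\|\zeta\phi_0\|_{C^\alpha}\le C\zeta(m+1)$ and $\|p_\sigma(\cdot|s,a)-1\|_{C^\beta}\le C\zeta(m+1)^{\beta+1}$. The constant in Assumption 2 is at most
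$$C\zeta\Big((m+1)\sum_{i<m}x_i^{-\beta-\gamma}x_{i+1}^\alpha+\theta n^\alpha x_m^{-\gamma}\Big)\le C\zeta(m+1)^2 .$$
For small $c$, all three bounds are at most $\frac12$. So $p_\sigma$ is a density with values in $[\frac12,\frac32]$, and Assumptions 1–3 hold with $L=2$. The rewards do not depend on $\sigma$.

#### 5.3.2. The Bias Function

By orthogonality, $P\phi_i=\zeta vx_i^{-\beta}\phi_{i+1}$ for $i<m$, and $P\phi_m=\zeta v\theta g_\sigma$. Every transition density equals $1$ on $[\frac12,1]^d$, so $P\chi=\int\chi$. Define
$$G_0:=\zeta,\qquad G_{i+1}:=\zeta vx_i^{-\beta}G_i\ \ (i<m),\qquad G:=\zeta v\theta G_m,$$
$$\lambda:=\zeta+\sum_{i\le m}G_i\phi_i+G\chi,\qquad\rho^*:=\tfrac12+G\int\chi .$$
Substituting gives

$$r(s,a)+P\lambda(s,a)=\rho^*+\lambda(s)-G\big(\chi(s)-g_\sigma(s,a)\big).\tag{20}$$

Since $\max_ag_\sigma(s,a)=\chi(s)$ and $0\le\lambda\le2\zeta$, Assumption 4 holds with $H=1$.

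#### 5.3.3. Regret in a Single Cube

We now use the standard testing argument for bandits (Auer et al., 2002; Rigollet and Zeevi, 2010). Let $\pi_t(a|s)$ be the probability that the algorithm chooses $a$ at step $t$, given its earlier observations and $s_t=s$. Define
$$V_{Q,a}:=\frac1{T-1}\sum_{t=2}^T\frac{\int_Q\chi(s)\pi_t(a|s)\,ds}{\int_Q\chi}.$$
These are nonnegative functions of the trajectory, and $\sum_aV_{Q,a}=1$. Sum (20) along the trajectory and use that the transition densities equal $1$ on each $Q$. This gives

$$\mathbb E_\sigma[\Delta_T]\ge G(T-1)\sum_Q\big(1-\mathbb E_\sigma[V_{Q,\sigma_Q}]\big)\int_Q\chi\ -\ 1.\tag{21}$$

Fix $Q$ and the actions assigned to all other cubes. Let $\mathbb P_a$ be the law of the trajectory when $\sigma_Q=a$. Let $\mathbb P_0$ be its law when $g_\sigma$ is set to zero on $Q$.

The two kernels differ only on $Q\times\{a\}$. There, their chi-square divergence, and hence their Kullback–Leibler divergence, is at most $2\zeta^2\theta^2$. The expected number of visits to $Q$ is at most $1+Tn^{-d}$. By the chain rule and (18),
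$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{2\zeta^2\theta^2(1+Tn^{-d})}A\le4\zeta^2\le\frac1{16}.$$
Pinsker's and Jensen's inequalities then give
$$\frac1A\sum_a\mathbb E_a[V_{Q,a}]\le\frac1A+\sqrt{\frac1{32}}\le\frac34 .$$
Averaging (21) over uniformly random $\sigma$ shows that for some $\sigma$

$$\mathbb E_\sigma[\Delta_T]\ge cGT-1.\tag{22}$$

#### 5.3.4. Choice of Parameters

Recall that $\epsilon=(A/T)^{1/\omega}$.

**The case $\omega=2+d/\alpha$.** Take $m=0$, $x_0=1$, $\theta=\epsilon$ and $n=\lceil\epsilon^{-1/\alpha}\rceil$. Then (18) holds for every $\gamma\ge0$, and $G=\zeta^2v\epsilon\ge c\epsilon$.

**The case $\omega>2+d/\alpha$.** Here $\gamma>\alpha$, and $\omega$ equals the second term of the maximum in (3). Let $x:=\epsilon^{-1/(\beta+u)}$, and let $m\ge0$ be the least integer with $x^{q^{-m}}\le2$. Take
$$x_i:=x^{q^{i-m}},\qquad\theta:=x^{-\beta},\qquad n:=\lceil x^q\rceil .$$
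The first three conditions in (18) follow from $q\alpha=\beta+\gamma$. The fourth holds because $\theta^2T/A=\epsilon^{-d/u}=x^{qd}$. Since $\beta\sum_{i\ge0}q^{-i}=\beta+u$,
$$G=\zeta(\zeta v)^{m+1}\prod_{i=0}^mx_i^{-\beta}\ \ge\ \zeta(\zeta v)^{m+1}x^{-(\beta+u)}\ \ge\ e^{-C(m+1)\log(m+2)}\,\epsilon .$$
For $T\ge CA$ we have $m+1\le C\log\log(T/A)$, so $G\ge e^{-C(\log\log(T/A))^2}\epsilon$.

In both cases $T\epsilon\ge(T/A)^{2/3}$. For $T\ge CA$ the term $-1$ in (22) can therefore be absorbed, which proves the theorem. □

In both cases $\lambda$ rises by $G\ge n^{-u-o(1)}$ over a distance $1/(4n)$. Thus the exponent in Theorem 1 is sharp.

### 5.4. Proof of Theorem 4

The proof of Theorem 1 is unchanged. It also shows that $r+P\lambda$ is continuous in $(s,a)$, so line 5 of the algorithm can use the lexicographically first maximizer.

For the upper bound, set $\epsilon=T^{-1/\omega}$ and let the cells of level $j$ be cubes of side $1/n_j$ in $[0,1]^{d+d'}$. Then $S_j=n_j^{d+d'}$, and Lemma 2 holds with the same proof. The bounds (11) and (12) involve only the state dimension and are unchanged. In (16) and (17), $A$ becomes $n_j^{d'}$. Since $n_j^{d'}2^{jd}\le S_j$, Section 5.2.5 applies as before.

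For the lower bound, divide the action space into $A':=(2n)^{d'}\ge2$ equal cubes. Let $\chi'(a)$ be $4n$ times the distance from $a$ to the boundary of its cube. Let $\sigma_Q$ select one action cube, and put $g_\sigma(s,a):=\chi(s)\chi'(a)\mathbb 1_{a\in\sigma_Q}$ for $s\in Q$. This function is jointly $8n$-Lipschitz and satisfies
$$\max_ag_\sigma(s,a)=\chi(s),\qquad\chi(s)-g_\sigma(s,a)\ge\chi(s)\mathbb 1_{a\notin\sigma_Q}.$$
Sections 5.3.1–5.3.3 therefore apply with action cubes in place of actions. The parameters of Section 5.3.4 satisfy $\theta^2T\le n^{d+d'}\le A'n^d$, which is the last condition in (18). □

## 6. Open Questions

Our bounds determine the exponents of $T$ and $A$, but differ by a factor $\exp(O((\log\log T)^2))$. The lower bound uses MDPs of constant bias span, so the optimal dependence on $H$ and $L$ remains open.

Like the algorithm of Lakshmanan et al. (2015), Algorithm 1 is not known to have an efficient implementation. Its estimates give negative weight to some values of the bias function. The estimated Bellman operator is therefore not monotone, and the usual analysis of extended value iteration does not apply.

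Finally, the algorithm needs the smoothness parameters as input. Since $\beta$ affects the optimal exponent when $\gamma>\alpha$, it is natural to ask whether the rate (1) can be attained without knowing $\beta$.
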